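# A Short Proof for Conditional Gradient with an Approximate Spectral Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor trace norm is a natural convex regularizer for low-rank learning, but both it and its dual are hard to compute. Cheng, Yu, Zhang, Xing and Schuurmans showed that an $\alpha$-approximation of the dual norm suffices: the generalized conditional gradient algorithm then comes within a factor $1/\alpha$ of the optimum at rate $O(1/t)$. The usual proof expands the loss along the segment from the iterate to the new atom, so it must also control the size of the iterates. We regroup the update so that the iterate never enters the error term. What remains is one application of Jensen's inequality, one of smoothness, and a telescoping sum. For every positive regularization weight, the resulting constant is explicit and independent of $\alpha$, and bounded sublevel sets are not required.

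## 1 Introduction

Many learning problems seek a model composed of a few simple atoms, such as a tensor composed of a few rank-1 terms. Conditional gradient methods [1, 2] suit these problems because they add one atom per iteration, found by linear optimization. The generalized conditional gradient algorithm (GCG) [3, 4] carries this approach over to norm regularized objectives.

For tensors of order three or more, the linear subproblem is NP-hard [5], and efficient algorithms solve it only up to a factor $\alpha$. The main theorem of Cheng et al. [6, Theorem 1] states that GCG loses no more than this factor in the objective, apart from an $O(1/t)$ term. Closely related guarantees are due to Bach [7] and to Yu, Zhang and Schuurmans [8].

These analyses adapt the classical argument for constrained problems, whose error term is the squared distance from the current iterate to the new atom. On a compact domain this distance is at most the diameter. A regularized problem has no such domain, so a further argument or assumption is needed to keep the iterates bounded. For least squares, the greedy approximation literature avoids the issue by expanding squares exactly [9, 10], but that calculation is specific to the quadratic loss.

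We give a proof for all smooth convex losses in which this part of the argument disappears. It rests on a single identity (Section 3), modeled on a device from incremental approximation in Banach spaces [11, 12]. The proof also yields a constant free of $\alpha$. This property is asserted in [6], although the estimate derived there grows like $1/\alpha^2$. Section 4 compares the arguments. The complete proof is in Appendix A and uses no cited result.

## 2 Preliminaries

We work in $\mathbb{R}^{d_1\times\cdots\times d_K}$ with the entrywise inner product and the Frobenius norm $\|\cdot\|_F$. The *atoms* are the tensors $\mathbf u_1\otimes\cdots\otimes\mathbf u_K$ with all $\|\mathbf u_k\|_2\le1$. Their convex hull is the unit ball of the trace norm $\|\cdot\|_{\rm tr}$, whose dual is the spectral norm. Every atom has Frobenius norm at most one, so $\|\cdot\|_F\le\|\cdot\|_{\rm tr}$.

The learning problem is to minimize

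$$f(\mathcal W):=\ell(\mathcal W)+\lambda\|\mathcal W\|_{\rm tr},\qquad\lambda\ge0.\tag{1}$$

The loss $\ell$ is *$L$-smooth* if, for all $\mathcal X$ and $\mathcal H$,

$$\ell(\mathcal X+\mathcal H)\le\ell(\mathcal X)+\langle\mathcal H,\nabla\ell(\mathcal X)\rangle+\tfrac L2\|\mathcal H\|_F^2.\tag{2}$$

This holds whenever $\nabla\ell$ is $L$-Lipschitz. Using another norm only changes the value of $L$.

## 3 Conditional Gradient with an Approximate Oracle

Fix $\alpha\in(0,1]$ and any initial tensor $\mathcal W_0$. At iteration $t=0,1,\dots$, an $\alpha$-approximate oracle returns $\mathcal Z_t$ such that

$$\|\mathcal Z_t\|_{\rm tr}\le1,\qquad\langle\mathcal Z_t,\nabla\ell(\mathcal W_t)\rangle\le\alpha\langle\mathcal Z,\nabla\ell(\mathcal W_t)\rangle\quad\text{whenever }\|\mathcal Z\|_{\rm tr}\le1.\tag{3}$$

That is, $\mathcal Z_t$ attains at least an $\alpha$ fraction of the spectral norm of $-\nabla\ell(\mathcal W_t)$. The sign convention is that of (10) and Algorithm 1 in [6]. With $\eta_t=\frac2{t+2}$, GCG then sets

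$$
\begin{aligned}
\beta_t&\in\operatorname*{argmin}_{\beta\ge0}\ \ell\big((1-\eta_t)\mathcal W_t+\eta_t\beta\mathcal Z_t\big)+\lambda\eta_t\beta,\\
\mathcal W_{t+1}&=(1-\eta_t)\mathcal W_t+\eta_t\beta_t\mathcal Z_t.
\end{aligned}\tag{4}
$$

A minimizer $\beta_t$ exists if $\lambda>0$, or if $\ell$ has bounded sublevel sets as assumed in [6]. The theorem below makes no other use of that assumption.

### 3.1 Main guarantee

**Theorem 1.** *Let $\ell$ be nonnegative, convex and $L$-smooth, and let the iterates satisfy (3) and (4). Fix any tensor $\mathcal W$ and put $b=\|\mathcal W\|_{\rm tr}/\alpha$. For every $t\ge1$,*

$$f(\mathcal W_t)\le\ell(\mathcal W)+\lambda b+\frac{\max\{2\ell(\mathbf 0),\,16Lb^2\}}{t+1}.\tag{5}$$

*Consequently,*

$$f(\mathcal W_t)-\frac{f(\mathcal W)}\alpha\le\frac{2C}{t+3},\qquad C=\max\{2\ell(\mathbf 0),\,16LB^2\},\tag{6}$$

*where $B=\ell(\mathbf 0)/\lambda$ if $\lambda>0$, and $B=\ell(\mathbf 0)\|\mathcal W\|_{\rm tr}/\ell(\mathcal W)$ if $\lambda=0<\ell(\mathcal W)$.*

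The proof is in Appendix A. Inequality (6) is the guarantee of [6], with $C$ independent of $t$ and $\alpha$. When $\lambda>0$, the same $C$ serves for all $\mathcal W$.

One degenerate case remains, $\lambda=\ell(\mathcal W)=0$. There (5) gives (6) with $B=b$, which has the same order in $\alpha$ as the constant derived in [6]. No proof can remove the dependence on $\alpha$ in this case, as Example 2 in Appendix C shows.

### 3.2 Regrouping the update

The scale $b$ compensates for the inexact oracle, as it does in [6, 7, 10]. By (3), the difference $\mathcal D_t:=b\mathcal Z_t-\mathcal W$ has nonpositive inner product with $\nabla\ell(\mathcal W_t)$. Its norm is at most $2b$, wherever $\mathcal W_t$ may be. A small step from $\mathcal W_t$ along $\mathcal D_t$ therefore increases the loss by at most a second-order term that we can bound in advance.

GCG does not move along $\mathcal D_t$. However, since $\eta_t/(1-\eta_t)=2/t$ for $t\ge1$, its trial point with $\beta=b$ can be written as

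$$\boxed{\ (1-\eta_t)\mathcal W_t+\eta_tb\mathcal Z_t=(1-\eta_t)\Big(\mathcal W_t+\frac2t\mathcal D_t\Big)+\eta_t\mathcal W.\ }\tag{7}$$

The right-hand side first takes the small step along $\mathcal D_t$ and then averages with $\mathcal W$. Smoothness bounds the cost of the step by $8Lb^2/t^2$. Jensen's inequality shows that the averaging contracts the error by $1-\eta_t$. Summing this recursion proves (5).

### 3.3 Local search and other regularizers

Cheng et al. also allow a local search between iterations, and they extend their theorem to convex positively homogeneous regularizers. The same proof covers both variants. Appendix B records the substitutions.

## 4 Comparison with Existing Proofs

**The classical expansion.** The proof in [6, Appendix C] applies smoothness along $b\mathcal Z_t-\mathcal W_t$, then the oracle inequality, then the tangent inequality for $\ell$. It solves the resulting recursion by induction and arrives at the constant

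$$\sup_t L\|b\mathcal Z_t-\mathcal W_t\|^2,$$

which must still be shown to be finite. For this, [6] takes the iterates to lie in $\{f\le f(\mathcal W_1)\}$. That is automatic for a descent method, but it can fail for the update (4) (Example 1). The step can be repaired by a second induction, which compares with $\beta=0$ to obtain $f(\mathcal W_t)\le\ell(\mathbf 0)$.

With (7), the one-step estimate takes three lines and its error term does not involve $\mathcal W_t$. The supremum over the trajectory, the invariant sublevel set and its radius all drop out. The comparison with $\mathbf 0$ that removes $\alpha$ from the constant is a separate observation, and it could also be added to the repaired classical proof.

**Other analyses for general losses.** Bach [7, Appendix A] already obtains a guarantee of the form (5), in which only the regularizer is inflated by $1/\alpha$. His argument also bounds the iterates. The treatment of GCG in [8] is built on the classical expansion. Temlyakov's analysis of weak greedy minimization with free relaxation uses a bounded sublevel set at the same point [13, Lemma 4.1]. Sun and Bach [14] need no boundedness assumption on the iterates, but require a penalty that grows at least quadratically, which excludes (1). Recent work on unbounded feasible regions restores a finite diameter by restricting to compact sets [15].

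**Greedy approximation.** The closest precedents for our argument come from approximation theory. Klusowski and Barron [10, Theorem 1], building on Huang, Cheang and Barron [9], treat penalized least squares with a multiplicative oracle. Their constant does not involve the iterates, and they obtain it from identities for the Hilbert norm. In incremental approximation in Banach spaces [11, 12], the objective is the distance to a target. There one factors $1-\eta_t$ out of the norm and perturbs the residual in the direction "atom minus target". Identity (7) is this regrouping with an arbitrary comparator as the target. Our contribution is to observe that Jensen's inequality can replace homogeneity of the norm, so that the device applies to every smooth convex loss.

## 5 Conclusion

We gave a short proof that GCG converts an $\alpha$-approximate spectral norm into an $\alpha$-approximate solution of the trace norm regularized problem at rate $O(1/t)$. Applying convexity before smoothness removes the need to bound the iterates. The constant is explicit, and it is independent of $\alpha$ except in one unregularized case where such independence is false.

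## A Proof of Theorem 1

*Proof.* By the triangle inequality, $\|\mathcal Z_t\|_{\rm tr}\le1$ and the minimality of $\beta_t$, every $\beta\ge0$ satisfies

$$f(\mathcal W_{t+1})\le\ell\big((1-\eta_t)\mathcal W_t+\eta_t\beta\mathcal Z_t\big)+\lambda(1-\eta_t)\|\mathcal W_t\|_{\rm tr}+\lambda\eta_t\beta.\tag{8}$$

Let $\mathcal D_t=b\mathcal Z_t-\mathcal W$. Then $\|\mathcal D_t\|_F\le b+\alpha b\le2b$. Taking $\mathcal Z=\mathcal W/\|\mathcal W\|_{\rm tr}$ in (3) gives $\langle\mathcal D_t,\nabla\ell(\mathcal W_t)\rangle\le0$ (if $\mathcal W=\mathbf 0$, then $\mathcal D_t=\mathbf 0$). Hence, for $t\ge1$ and $\beta=b$,

$$
\begin{aligned}
f(\mathcal W_{t+1})
&\le\ell\big((1-\eta_t)(\mathcal W_t+\tfrac2t\mathcal D_t)+\eta_t\mathcal W\big)+\lambda(1-\eta_t)\|\mathcal W_t\|_{\rm tr}+\lambda\eta_tb&&\text{(by (8) and (7))}\\
&\le(1-\eta_t)\big[\ell(\mathcal W_t+\tfrac2t\mathcal D_t)+\lambda\|\mathcal W_t\|_{\rm tr}\big]+\eta_t\big[\ell(\mathcal W)+\lambda b\big]&&\text{(convexity)}\\
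&\le(1-\eta_t)\big[f(\mathcal W_t)+8Lb^2/t^2\big]+\eta_t\big[\ell(\mathcal W)+\lambda b\big]&&\text{(smoothness).}
\end{aligned}
$$

Put $e_t=f(\mathcal W_t)-\ell(\mathcal W)-\lambda b$. The chain says that $e_{t+1}\le\frac t{t+2}(e_t+8Lb^2/t^2)$. Since $(t+1)/t\le2$,

$$(t+1)(t+2)\,e_{t+1}\le t(t+1)\,e_t+16Lb^2.$$

Taking $t=0$ and $\beta=0$ in (8) gives $e_1\le f(\mathcal W_1)\le\ell(\mathbf 0)$. Telescoping now yields

$$t(t+1)\,e_t\le2\ell(\mathbf 0)+16Lb^2(t-1)\le t\max\{2\ell(\mathbf 0),16Lb^2\},$$

which is (5).

For (6), note that $\frac1{t+1}\le\frac2{t+3}$. If $f(\mathcal W)/\alpha\ge\ell(\mathbf 0)$, apply (5) with $\mathbf 0$ in place of $\mathcal W$. Otherwise $\ell(\mathcal W)/\alpha+\lambda b=f(\mathcal W)/\alpha<\ell(\mathbf 0)$, which forces $b\le B$. Then (5) gives (6), because $\ell(\mathcal W)+\lambda b\le f(\mathcal W)/\alpha$. $\square$

## B Extensions in Section 3.3

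**Local search.** The proof uses the update only through (8). It therefore remains valid if $\mathcal W_{t+1}$ is replaced by any tensor with no larger objective value.

Algorithm 1 of [6] works with a computable surrogate instead. It stores $\mathcal W_t=\sum_i\mathbf u_{i1}\otimes\cdots\otimes\mathbf u_{iK}$ together with $s_t=\frac1K\sum_{i,k}\|\mathbf u_{ik}\|_2^K$. The triangle and arithmetic-geometric mean inequalities give $s_t\ge\|\mathcal W_t\|_{\rm tr}$, so

$$F_t:=\ell(\mathcal W_t)+\lambda s_t\ge f(\mathcal W_t).$$

Given an atom $\mathcal Z_t$, the algorithm minimizes $\ell(p\mathcal W_t+q\mathcal Z_t)+\lambda(ps_t+q)$ over $p,q\ge0$. It scales the old factors by $p^{1/K}$ and the new ones by $q^{1/K}$, which gives a surrogate value no larger than this minimum. It then decreases the surrogate locally. Since $(p,q)=(1-\eta_t,\eta_t\beta)$ is admissible, (8) holds with $F_{t+1}$ and $s_t$ in place of $f(\mathcal W_{t+1})$ and $\|\mathcal W_t\|_{\rm tr}$. The same proof gives (5) and (6) for $F_t$, and hence for $f(\mathcal W_t)$.

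**General regularizers.** Replace the trace norm by a convex positively homogeneous function $\kappa$ that is finite at $\mathcal W_0$ and $\mathcal W$. Assume that $\kappa\ge0$ and that $\|\mathcal Z_t\|_F\le\rho$ for some fixed $\rho$. Both conditions are implicit in the proof in [6]: the first makes $\beta=b$ admissible, and the second is used to bound the constant.

Inequality (8) holds by sublinearity of $\kappa$. If $\kappa(\mathcal W)>0$, then $\langle\mathcal D_t,\nabla\ell(\mathcal W_t)\rangle\le0$ follows as before. If $\kappa(\mathcal W)=0$, every positive multiple of $\mathcal W$ is admissible in (3). This forces $\langle\mathcal W,\nabla\ell(\mathcal W_t)\rangle\ge0$, which is the required inequality because $\mathcal D_t=-\mathcal W$. Finally, $\|\mathcal D_t\|_F\le\rho b+\|\mathcal W\|_F$. So (5) holds with $4L(\rho b+\|\mathcal W\|_F)^2$ in place of $16Lb^2$.

The derivation of (6) applies (5) only to tensors with $f\le\ell(\mathbf 0)$. Let $R$ bound the Frobenius norm on that set. It is finite under the sublevel set assumption of [6]. Then (6) holds with

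$$C=\max\{2\ell(\mathbf 0),\,4L(\rho B+R)^2\},$$

which is again independent of $t$ and $\alpha$.

## C Two Examples

Neither example is needed for the proof of Theorem 1.

**Example 1** (The iterates can leave $\{f\le f(\mathcal W_1)\}$). Consider $2\times2$ matrices with $\ell(W)=\frac12\|W-2I\|_F^2$, $\lambda=1$ and $W_0=0$. The exact oracle answer $Z_0=I/2$ gives $W_1=I$. The exact answer $Z_1=\operatorname{diag}(1,0)$ then gives $W_2=\operatorname{diag}(1,\frac13)$. Thus $f(W_2)=\frac{29}9>3=f(W_1)$.

**Example 2** (When $\lambda=\ell(\mathcal W)=0$, the constant may have to depend on $\alpha$). Consider $2\times1$ matrices, for which the trace norm is the Euclidean norm. Let $\lambda=0$, $\mathbf w_0=\mathbf 0$ and $\ell(\mathbf w)=\frac12\|\mathbf w-\mathbf x\|_2^2$, where $\|\mathbf x\|_2=1$. Let the oracle return a unit vector $\mathbf z_t$ with $\langle\mathbf z_t,\mathbf x-\mathbf w_t\rangle=\alpha\|\mathbf x-\mathbf w_t\|_2$. Such a vector exists in the plane and satisfies (3). The minimization in (4) gives

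$$\eta_t\beta_t=\max\{0,\langle\mathbf z_t,\mathbf x-(1-\eta_t)\mathbf w_t\rangle\}\le\alpha(1+\|\mathbf w_t\|_2)+\eta_t\|\mathbf w_t\|_2.$$

It follows that $1+\|\mathbf w_{t+1}\|_2\le(1+\alpha)(1+\|\mathbf w_t\|_2)$, so $\|\mathbf w_t\|_2\le(1+\alpha)^t-1$. For each fixed $t$, therefore,

$$f(\mathbf w_t)-f(\mathbf x)/\alpha=\ell(\mathbf w_t)\to\tfrac12\qquad\text{as }\alpha\to0.$$

A constant $C$ independent of both $t$ and $\alpha$ would satisfy $\frac12\le\frac{2C}{t+3}$ for all $t\ge1$, which is impossible.
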